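# When a deterministic control can remove the uncertainty: elliptic optimal control problems with rough random coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the mean-based optimal control problem for an elliptic PDE with coefficient $a=1+\xi\cdot b(x)$, where $\xi$ is a bounded finite-dimensional random vector and the control is a deterministic, unconstrained forcing term. We ask whether the misfit caused by the uncertainty disappears as the price $\alpha$ of the control tends to zero. In general it does not, if the modes $b$ are of class $H^1$ on a ball where $a$ is random. We prove that it does, in every dimension, if the modes are continuous and almost everywhere rough, in a sense that we verify for Weierstrass functions and fractional Brownian fields. A single control then brings the states of all realizations uniformly close to any target, even to one that depends continuously on $\xi$. For uniformly rough $s$-Hölder modes and compactly supported $C^1$ targets, we bound the optimal value by an explicit negative power of $\log(1/\alpha)$. In dimension one, with one even mode and an even target, we find the exact rates. They are $\alpha^{(1-s)^{N-1}/2}$ for $N\ge2$ scenarios and $(\log(1/\alpha))^{-\gamma+o(1)}$ for a uniformly distributed parameter, with $\gamma$ explicit.

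**Keywords.** PDE constrained optimization, optimization under uncertainty, ensemble controllability, rough coefficients, Monte Carlo, stochastic gradient

**AMS subject classifications.** 35Q93, 35R60, 49J20, 93B05, 65C05

## 1. Introduction

A heat source often has to be designed before the conductivity of the material is known. The design must then serve all possible materials at once, and one expects part of the tracking error to remain however much energy is spent. In this work we study this residual error for the optimal control problem (OCP) of Martin, Krumscheid and Nobile [10].

As in [10], the literature can be divided according to what the control knows.

A *random* control may depend on the realization of the coefficient [2, 7]. The optimal value of the tracking problem then tends to zero with the price $\alpha$ of the control, because this is so for each realization.

A *deterministic* control is the same for all realizations. Gradient methods and Monte Carlo (MC) approximations are analyzed in [10, 11] for fixed $\alpha>0$. Preconditioners for small $\alpha$ are given in [13], and sample size estimates covering bang-bang controls in [12]. These works concern the computation of the optimum. Our question is how good the optimum can be. The finite element analysis of [10] assumes Lipschitz coefficients, while its use of MC is motivated by rough ones, and the answer turns out to differ between these two classes.

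The question is one of *ensemble controllability*. This property has been studied for families of differential equations driven by one function of time [1, 8]. For evolution PDEs there are also results on the control of the mean state [9] and of the first-order sensitivity to a parameter [3]. We know of no earlier result that gives ensemble controllability of a stationary elliptic equation, or that derives it from the roughness of the medium.

Our main contribution is to show that, for rough modes, deterministic controls approximate every continuous family of states (Theorem 1). For one mode in dimension one, mean-square approximation holds exactly when the mode is nowhere $H^1$ (Theorem 2). We then determine the cost. For uniformly rough $s$-Hölder modes and compactly supported $C^1$ targets, Theorem 3 bounds the optimal value in every dimension. Theorem 4 shows that the bounds are sharp in dimension one, for one even mode, an even target, and a law that is finitely supported or has a density bounded below on $[-1,1]$. In the latter case the rate is $(\log(1/\alpha))^{-\gamma+o(1)}$, with

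$$\gamma=\frac{2\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1}}{\log\frac1{1-s}},$$

where $\kappa$ is the largest pointwise ratio between two realizations of the coefficient on the support of the target's derivative.

The mechanism is a resonance. A large, rapidly oscillating source has almost no effect in a smooth medium. In a rough medium it can interact with an oscillation of the coefficient and produce a macroscopic response that depends on $\xi$.

Our proofs use the dual form of this observation: an identity that holds along the graph of a rough function can be differentiated with respect to the value of that function. For paths, this principle is due to Hairer and Pillai [5] and to Friz and Shekhar [4], and it is iterated there in proofs of Hörmander-type theorems. We develop a version for square-integrable fluxes in any dimension. The passage from Taylor coefficients to density in the parameter resembles the span condition of [1, Section 5].

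Section 2 sets up the problem, and Section 3 contains the approximation results. Sections 4 and 5 give the upper and lower bounds. Section 6 treats the MC and Stochastic Gradient methods, and Section 7 concludes. Examples of rough modes are given in Appendix A.

## 2. Problem setting

Let $D\subset\mathbb R^n$ be bounded and open. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(D)$, $\|\cdot\|_{D'}$ for the norm of $L^2(D')$, and $B_\epsilon$ for the ball of radius $\epsilon$ about the origin. The parameter $\xi$ has law $P$ on a compact set $\Gamma\subset\mathbb R^M$. The following assumption is in force throughout.

**Assumption 1.** *The coefficient is $a(x,\xi)=1+\xi\cdot b(x)$, with $b\in C(\overline D;\mathbb R^M)$, and $a\ge a_{\min}>0$ on $\overline D\times\Gamma$.*

We denote by $S_\xi u\in H^1_0(D)$ the solution $y$ of $-\operatorname{div}(a(\cdot,\xi)\nabla y)=u$. The operator $S_\xi$ is self-adjoint on $L^2(D)$ and depends continuously on $\xi$.

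### 2.1. Optimal Control Problem

For a target $z\in L^2(D)$ we set

$$J_0(u)=\tfrac12\mathbb E\|S_\xi u-z\|^2,\qquad V(\alpha)=\min_{u\in L^2(D)}\Big\{J_0(u)+\tfrac\alpha2\|u\|^2\Big\}.\tag{1}$$

Thus $V(\alpha)\to\inf J_0$ as $\alpha\to0$. An additional source $g\in L^2(D)$, as in [10], changes $V$ by at most a factor $2$ and a term $\alpha\|g\|^2$, so we omit it.

To each $r\in\mathcal H:=L^2_P(\Gamma;L^2(D))$ we associate the adjoint states, their fluxes and two scalar functions:

$$p_\xi=S_\xi r_\xi,\qquad q_\xi=a\nabla p_\xi,\qquad Q(x)=\big(\mathbb E|q_\xi(x)|^2\big)^{1/2},\qquad R(x)=\big(\mathbb E|r_\xi(x)|^2\big)^{1/2}.$$

Then $-\operatorname{div}q_\xi=r_\xi$ and $\|Q\|\le C\|R\|$. Constants $c,C>0$ may depend on the data, but not on $\alpha$, $r$, the scales or the indices $j,k$ used below.

**Lemma 1** (Duality). *If $z\in H^1_0(D)$, then*

$$2V(\alpha)=\sup_{r\neq0}\frac{\big(\int_D\mathbb E[q]\cdot\nabla z\big)^2}{\|R\|^2+\alpha^{-1}\|\mathbb E p\|^2}.$$

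*Proof.* For every $u$,

$$\int_D\mathbb E[q]\cdot\nabla z=\mathbb E\langle r,z\rangle=\mathbb E\langle r,z-S_\xi u\rangle+\langle\mathbb Ep,u\rangle .$$

Take the optimal control $u^*$ and apply the Cauchy–Schwarz inequality. Equality holds for $r_\xi=z-S_\xi u^*$, since the optimality condition then reads $\mathbb Ep=\alpha u^*$. □

### 2.2. Rough modes

For $G\in\mathbb R^{M\times n}$, $\phi\in C_c^\infty(B_1)$ and $\epsilon<\operatorname{dist}(x,\partial D)$, let

$$\lambda_\epsilon(x)=\sup_{y\in B_1}|b(x+\epsilon y)-b(x)|,\qquad \mathcal I_\epsilon(x,G,\phi)=\int\big(b(x+\epsilon y)-b(x)\big)\cdot G\nabla\phi(y)\,dy .$$

**Definition 1.** The function $b$ is *rough at $x$* if for every $G\neq0$ there are $\phi$ and a sequence $\epsilon\to0$ along which

$$\lambda_\epsilon(x)/\epsilon\to\infty\qquad\text{and}\qquad\liminf|\mathcal I_\epsilon(x,G,\phi)|/\lambda_\epsilon(x)>0 .$$

It is *uniformly $s$-rough*, $0<s<1$, if $b\in C^s(\overline D)$ and there are $c,\epsilon_0>0$ and a finite set $\mathcal F\subset C_c^\infty(B_1)$ such that

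$$\max_{\phi\in\mathcal F}|\mathcal I_\epsilon(x,G,\phi)|\ge c\,\epsilon^s|G|\tag{2}$$

for all $x$, all $G$ and all dyadic $\epsilon=2^{-m}<\min\{\epsilon_0,\operatorname{dist}(x,\partial D)\}$.

In words, $b$ oscillates more than a Lipschitz function, and no combination of directional derivatives of its components cancels the oscillation. Uniform roughness gives $\lambda_\epsilon\simeq\epsilon^s$, and hence roughness at every point.

## 3. Approximation by deterministic controls

We first record the obstruction for smooth modes.

**Proposition 1.** *Let $b\in H^1(B)$ for a ball $B\subset D$, let $0\ne\phi\in C_c^\infty(B)$, and set $f_\xi=-\operatorname{div}(a\nabla\phi)\in L^2(D)$. Then*

$$2\inf J_0\ge\operatorname{Var}\big[\langle f_\xi,z\rangle\big]\big/\max_\xi\|f_\xi\|^2 .$$

*Unless $a|_B$ is almost surely constant in $\xi$, the right-hand side is positive for some $\phi$ and $z=\phi$.*

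*Proof.* The number $\langle f_\xi,S_\xi u\rangle=\langle\phi,u\rangle$ is deterministic. Hence $\operatorname{Var}[\langle f_\xi,z\rangle]\le\mathbb E\langle f_\xi,z-S_\xi u\rangle^2$, which gives the bound. For the last claim, take $\xi,\xi'\in\operatorname{supp}P$ and $\phi$ supported where $a(\cdot,\xi)>a(\cdot,\xi')$. Then $\int a|\nabla\phi|^2$ differs at $\xi$ and $\xi'$. □

The positive results rest on a local estimate. Let $T$ be the convex hull of $b(\overline D)$. Let $\psi(\xi,t)$ and its $t$-derivatives up to order two be continuous and bounded by $A$ on $\Gamma\times T$. Define

$$U(x)=\mathbb E[\psi(\xi,b(x))\,q_\xi(x)],\qquad G(x)=\mathbb E[\nabla_t\psi(\xi,b(x))\,q_\xi(x)^T].\tag{3}$$

**Lemma 2.** *For almost every $x$, all admissible $\epsilon$ and $\phi$, and $\lambda=\lambda_\epsilon(x)$,*

$$|\mathcal I_\epsilon(x,G(x),\phi)|\le\Big|\int U(x+\epsilon y)\cdot\nabla\phi\,dy\Big|+C_\phi\int_{B_1}\Big[\lambda|G(x+\epsilon y)-G(x)|+A(\epsilon R+\lambda^2Q)(x+\epsilon y)\Big]dy .$$

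*Proof.* Put $x'=x+\epsilon y$. Taylor's formula at $t=b(x')$ gives

$$\mathbb E[\psi(\xi,b(x))q_\xi(x')]=U(x')-G(x')^T\big(b(x')-b(x)\big)+O\big(A\lambda^2Q(x')\big).$$

Multiply by $\nabla\phi(y)$ and integrate in $y$. The weight on the left does not depend on $y$, so the left side becomes $\epsilon\int\mathbb E[\psi(\xi,b(x))r_\xi(x')]\phi\,dy$. It remains to replace $G(x')$ by $G(x)$. □

**Theorem 1.** *Let $\delta>0$.*

*(a) Suppose that $b$ is rough at almost every point of $D$. For every continuous map $\xi\mapsto z_\xi$ from $\Gamma$ to $L^2(D)$ there is $u\in C_c^\infty(D)$ with*

$$\max_{\xi\in\Gamma}\|S_\xi u-z_\xi\|<\delta.\tag{4}$$

*In particular, $V(\alpha)\to0$ for every law $P$ and every $z\in L^2(D)$.*

*(b) Suppose only that $b$ is rough at almost every point of a connected open set $\mathcal O\subset D$. Let $\xi\mapsto v_\xi\in L^2(\mathcal O)$ be a continuous random control such that $\int_{\mathcal O}v_\xi$ does not depend on $\xi$. Then (4) holds for $z_\xi=S_\xi v_\xi$ and some $u\in C_c^\infty(\mathcal O)$.*

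*Proof.* In case (a) put $\mathcal O=D$. Fix any law $P$ on $\Gamma$, and let $r\in\mathcal H$ be orthogonal to $(S_\xi u)_\xi$ for all $u\in C_c^\infty(\mathcal O)$. Then $\mathbb Ep=0$ on $\mathcal O$, so $\mathbb E[q/a]=0$ there.

We claim that if $U$ in (3) vanishes a.e. on $\mathcal O$, then so does $G$. Let $x\in\mathcal O$ be a point of roughness and a Lebesgue point of $G$, $Q$ and $R$. Divide the estimate of Lemma 2 by $\lambda_\epsilon$, which tends to zero by continuity of $b$. This gives $\mathcal I_\epsilon(x,G(x),\phi)/\lambda_\epsilon\to0$ along every sequence with $\lambda_\epsilon/\epsilon\to\infty$. By Definition 1, $G(x)=0$.

Apply the claim inductively to the functions $\psi=\partial_t^\nu(1+\xi\cdot t)^{-1}$. For a.e. $x\in\mathcal O$ we obtain

$$\mathbb E\big[\eta^\nu\,q_\xi(x)/a(x,\xi)\big]=0\quad\text{for all multi-indices }\nu,\qquad\eta=\xi/a(x,\xi).$$

The map $\xi\mapsto\eta$ is injective, because $1/a=1-\eta\cdot b(x)$. By the Stone–Weierstrass theorem, polynomials in $\eta$ are dense in $L^2_P(\Gamma)$. Hence $q=0$ a.e. on $\Gamma\times\mathcal O$.

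In case (a) this gives $r=0$. In case (b), $p_\xi$ equals a constant $c_\xi$ on $\mathcal O$, with $\mathbb Ec_\xi=0$, and so $\mathbb E\langle r_\xi,S_\xi v_\xi\rangle=\mathbb E[c_\xi\int v_\xi]=0$. In both cases $r$ is orthogonal to $(z_\xi)_\xi$. Therefore

$$\inf_{u\in C_c^\infty(\mathcal O)}\int_\Gamma\|S_\xi u-z_\xi\|^2\,dP=0\qquad\text{for every }P.$$

The integral is convex and continuous in $u$. It is affine and weakly continuous in $P$, which ranges over a weakly compact convex set. By the minimax theorem [14], the infimum over $u$ commutes with the supremum over $P$, and (4) follows. □

**Remark 1.** Since (4) is uniform in $\xi$, the residual misfit also vanishes for the worst-case risk and for the Conditional Value at Risk. The same proof covers $a=\exp(\xi\cdot b)$, with $\psi=\xi^\nu e^{-\xi\cdot t}$.

In dimension one, $q$ belongs to $H^1(D;L^2_P)$, and its continuous version satisfies

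$$\|q(x)-q(x')\|_{L^2_P}\le\Big|\int_x^{x'}R\Big|.\tag{5}$$

This leads to an exact criterion.

**Theorem 2.** *Let $n=M=1$, let $D$ be an interval, and let $P$ not be a Dirac mass. The families $(S_\xi u)_\xi$, $u\in L^2(D)$, are dense in $\mathcal H$ if and only if there is no open subinterval $I$ with $b\in H^1(I)$.*

*Proof.* If $b\in H^1(I)$, take $f_\xi$ as in Proposition 1. Then $r_\xi=(\xi-\mathbb E\xi)f_\xi$ is nonzero and orthogonal to all these families.

Conversely, let $r\ne0$ be orthogonal to all of them. The functions

$$F_j(x,t)=\partial_t^j\,\mathbb E\big[q_\xi(x)/(1+\xi t)\big]$$

are continuous, and $F_0(x,b(x))\equiv0$. By the Stone–Weierstrass argument above, there is a least $j\ge1$ for which $F_j(x,b(x))\not\equiv0$. Let $x,x'$ lie near a point where this function is nonzero. Since $F_{j-1}$ vanishes on the graph of $b$, the mean value theorem and (5) give

$$c\,|b(x)-b(x')|\le|F_{j-1}(x,b(x'))|=|F_{j-1}(x,b(x'))-F_{j-1}(x',b(x'))|\le C\Big|\int_x^{x'}R\Big|.$$

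As $R\in L^2(D)$, the mode $b$ is of class $H^1$ near that point. □

## 4. Upper bounds for the optimal value

**Assumption 2.** *The function $b$ is uniformly $s$-rough, and $0\neq z\in C^1_c(D)$.*

We put $\sigma=1-s$ if $n=M=1$, and $\sigma=\min\{s,1-s\}$ otherwise. We also set

$$\theta=\frac{\sigma}{s+\sigma},$$

so that $\theta=1-s$ in the first case and $\theta=\min\{\frac12,1-s\}$ in the second.

In this section $r$ is normalized by $\|R\|^2+\alpha^{-1}\|\mathbb Ep\|^2=1$. Let $U_j$ and $G_j$ be given by (3) with $\psi_j=(1+\xi\cdot t)^{-j}$. Then

$$U_0=\mathbb Eq,\qquad U_1=\nabla\mathbb Ep,\qquad U_{j+1}=U_j+j^{-1}G_j^Tb\quad(j\ge1).\tag{6}$$

The last identity follows from $G_j=-j\,\mathbb E[a^{-j-1}\xi q^T]$ and $\xi\cdot b=a-1$. We fix an open set $D_0$ with $\operatorname{supp}z\subset D_0\Subset D$.

**Lemma 3.** *Let Assumption 2 hold, let $\epsilon$ be small and dyadic, and let $D'+B_\epsilon\subset D''\subset D_0$. Then*

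$$\|U_1\|_{D'}+\|U_2\|_{D'}\le C\big(\epsilon^{-1-s}\sqrt\alpha+\epsilon^\sigma\big),\tag{7}$$

$$\|U_{j+1}\|_{D'}\le C^j\big(\epsilon^{-s}\|U_j\|_{D''}+\epsilon^\sigma\big),\qquad j\ge1.\tag{8}$$

*Proof. General case.* For small $h\in\mathbb R^n$, the difference $w=p_\xi(\cdot+h)-p_\xi$ satisfies, near $\overline{D_0}$,

$$-\operatorname{div}(a(\cdot+h)\nabla w)=r_\xi(\cdot+h)-r_\xi+\operatorname{div}\big((a(\cdot+h)-a)\nabla p_\xi\big).$$

The local $H^{-1}$ norm of the right side and the $L^2$ norm of $w$ are at most $C|h|^s\|r_\xi\|$. Caccioppoli's inequality gives $\|\nabla w\|_{D_0}\le C|h|^s\|r_\xi\|$. Hence

$$\|G_j(\cdot+h)-G_j\|_{D_0}\le C^j|h|^s,\qquad\|U_1(\cdot+h)-U_1\|_{D_0}\le C|h|^s.$$

Combine (2) with Lemma 2, where $\lambda\le C\epsilon^s$ and $A\le C^j$, and take $L^2(D')$ norms. We obtain

$$\epsilon^s\|G_j\|_{D'}\le C\|U_j\|_{D''}+C^j(\epsilon+\epsilon^{2s}).$$

For $j=1$ we may integrate by parts in the first term of Lemma 2. This replaces $\|U_1\|_{D''}$ by $\epsilon^{-1}\|\mathbb Ep\|\le\epsilon^{-1}\sqrt\alpha$. Comparing $U_1$ with its mollification at scale $\epsilon$ gives $\|U_1\|_{D'}\le C(\epsilon^{-1}\sqrt\alpha+\epsilon^s)$. Now (6) yields (7) and (8) with $\sigma=\min\{s,1-s\}$.

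*The case $n=M=1$.* Fix $x\in D'$ and let $I=[x-\epsilon,x+\epsilon]$. The function $\beta(x')=\epsilon^{-s}(b(x')-b(x))$ is bounded on $I$, and its range contains an interval of length $c$. Let $m=\lceil1/s\rceil$, and choose $x_0,\dots,x_m\in I$ at which the values of $\beta$ are $c/m$-separated. Choose smooth bumps $\chi_l\ge0$ of unit mass, supported in $I$ within distance $\delta\epsilon$ of $x_l$, with $\chi_l\le C_\delta\epsilon^{-1}$ and $|\chi_l'|\le C_\delta\epsilon^{-2}$.

On the support of $\chi_l$ we have $|\beta-\beta(x_l)|\le C\delta^s$. Fix $\delta$ small. By Lagrange interpolation, the coefficients of every polynomial $\Pi$ of degree at most $m$ are then bounded by $C\max_l|\int\chi_l\,\Pi(\beta)|$.

Apply this to the Taylor polynomial of degree $m$ of $\zeta\mapsto\mathbb E[\psi_j(\xi,b(x)+\epsilon^s\zeta)q_\xi(x)]$ at zero. Its first two coefficients are $U_j(x)$ and $\epsilon^sG_j(x)$. By (5), and since $(m+1)s\ge1$, its value at $\beta(x')$ differs from $U_j(x')$ by at most $C^j(\int_IR+\epsilon Q(x))$. Thus

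$$|U_j(x)|+\epsilon^s|G_j(x)|\le C\max_l\Big|\int\chi_lU_j\Big|+C^j\Big(\int_IR+\epsilon Q(x)\Big).$$

The maximum is at most $C\epsilon^{-1}\int_I|U_j|$. For $j=1$ it is also at most $C\epsilon^{-2}\int_I|\mathbb Ep|$. Taking $L^2(D')$ norms and using (6) gives (7) and (8) with $\sigma=1-s$. □

**Theorem 3.** *Let Assumption 2 hold, and let $\alpha\to0$.*

*(a) If $P$ is supported on $N\ge2$ points, then $V(\alpha)\le C\alpha^{\sigma\theta^{N-2}/2}$.*

*(b) Let $\kappa>1$ satisfy $\max_\xi a(x,\xi)\le\kappa\min_\xi a(x,\xi)$ on $\operatorname{supp}\nabla z$. Then, for every $P$,*

$$V(\alpha)\le\big(\log\tfrac1\alpha\big)^{-\gamma+o(1)},\qquad\gamma=\frac{2\log(1/\rho)}{\log(1/\theta)},\qquad\rho=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.$$

*Proof.* Set $\delta_j=\alpha^{\sigma\theta^{j-2}/4}$ for $j\ge2$. Let $k\ge2$ be such that $k\delta_k$ is small, and put $D_j=\operatorname{supp}z+B_{(k-j+1)\delta_k}\subset D_0$.

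Use (7) on $D_2$ with the largest dyadic $\epsilon\le\alpha^{1/4}$. Then use (8) on $D_{j+1}$, for $2\le j<k$, with the largest dyadic $\epsilon\le\delta_j^{1/(s+\sigma)}$. All these scales are at most $\delta_k$, because $s+\sigma\le1$. Since $\delta_j^\theta=\delta_{j+1}$, induction gives

$$\|U_j\|_{D_k}\le C^{k^2}\delta_k,\qquad1\le j\le k.$$

Let $\Pi_x$ be polynomials of degree at most $k$, with $\Pi_x(0)=1$ and coefficients bounded by $C^k$. Then $\mathbb E[\Pi_x(1/a)q]$ is the sum of $U_0$ and a combination of $U_1,\dots,U_k$. Therefore

$$\Big|\int_DU_0\cdot\nabla z\Big|\le C^{k^2}\delta_k+C\sup\big\{|\Pi_x(1/a(x,\xi))|:\ x\in\operatorname{supp}\nabla z,\ \xi\in\operatorname{supp}P\big\}.\tag{9}$$

For (a), take $k=N$ and $\Pi_x(w)=\prod_{i=1}^N(1-a(x,\xi_i)w)$. The supremum vanishes, and Lemma 1 gives $V\le C\delta_N^2$.

For (b), let $T_k$ be the Chebyshev polynomial and $a_+(x)=\max_\xi a(x,\xi)$. Take

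$$\Pi_x(w)=T_k\Big(\frac{\kappa+1-2a_+(x)w}{\kappa-1}\Big)\Big/\,T_k\Big(\frac{\kappa+1}{\kappa-1}\Big).$$

The supremum in (9) is at most $2\rho^k$. Choose the largest $k$ with $\delta_k\le e^{-k^3}$. Then $k=(1+o(1))\log\log(1/\alpha)/\log(1/\theta)$, and Lemma 1 gives $V\le C\rho^{2k}$. □

## 5. Lower bounds for the optimal value

### 5.1. Exact rates in dimension one

We construct fluxes for which the moments $U_j$ are as small as Lemma 3 allows. The tool is a sequence of corrections on finer and finer grids.

**Lemma 4.** *Let $I$ be a compact interval, $\beta\in C^s(I)$, $k\ge1$ and $0<\ell\le\min\{1,|I|\}$. Set $\ell_j=\ell^{(1-s)^{j-k}}$. Let $\Pi^0(x,\zeta)$ be smooth in $\zeta$ and vanish when $x$ is an endpoint of $I$. Suppose that, for $\zeta\in\beta(I)$, the functions $\partial_\zeta^j\Pi^0$, $0\le j\le k$, are $L$-Lipschitz in $x$, and that $|\partial_\zeta^k\Pi^0|\le L\ell$.*

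*Then there are $C^kL$-Lipschitz functions $c_0,\dots,c_{k-1}$, vanishing at the endpoints of $I$, such that $\Pi=\Pi^0-\sum_{j<k}c_j(x)\zeta^j/j!$ satisfies*

$$|\partial_\zeta^j\Pi(x,\beta(x))|\le C^kL\,\ell_j,\qquad0\le j\le k,\quad x\in I.$$

*The constant $C$ depends only on a bound for $\|\beta\|_{C^s}$.*

*Proof.* We choose the $c_j$ in decreasing order of $j$. Suppose that the current function $\Pi$ and its $\zeta$-derivatives up to order $k$ are $L'$-Lipschitz in $x$, and that $|\partial_\zeta^{j+1}\Pi(x,\beta(x))|\le L'\ell_{j+1}$ on $I$. Put $f(x)=\partial_\zeta^j\Pi(x,\beta(x))$, and let $|x-x'|\le\ell_j$.

Every $\zeta$ between $\beta(x)$ and $\beta(x')$ equals $\beta(x'')$ for some $x''$ between $x$ and $x'$. Hence $|\partial_\zeta^{j+1}\Pi(x,\zeta)|\le2L'\ell_{j+1}$ for such $\zeta$. Since $\ell_{j+1}\ell_j^s=\ell_j$,

$$|f(x)-f(x')|\le L'\ell_j+CL'\ell_{j+1}\ell_j^s\le CL'\ell_j.$$

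Let $c_j$ be the piecewise linear interpolant of $f$ on a uniform grid of $I$ with step in $[\ell_j/2,\ell_j]$. It vanishes at the endpoints, is $CL'$-Lipschitz, and satisfies $|f-c_j|\le CL'\ell_j$.

Subtracting $c_j\zeta^j/j!$ gives the bound of order $j$ and leaves the higher derivatives unchanged. It multiplies $L'$ by a constant independent of $j$, because all derivatives of $\zeta^j/j!$ are bounded by $e^{|\zeta|}$. □

**Theorem 4.** *Let Assumption 2 hold with $n=M=1$ and $D=(-1,1)$, and let $b$ and $z$ be even. As $\alpha\to0$, the following hold.*

*(a) If the support of $P$ consists of exactly $N\ge2$ points, then*

$$c\,\alpha^{(1-s)^{N-1}/2}\le V(\alpha)\le C\alpha^{(1-s)^{N-1}/2}.$$

*(b) If $\Gamma=[-1,1]$ and $P$ has a density $\varpi\ge c>0$, then*

$$V(\alpha)=\big(\log\tfrac1\alpha\big)^{-\gamma+o(1)},\qquad\gamma=\frac{2\log(1/\rho)}{\log\frac1{1-s}},\qquad\rho=\frac{\bar b}{1+\sqrt{1-\bar b^2}},$$

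*where $\bar b=\max_{\operatorname{supp}z'}|b|$.*

*Proof.* The upper bounds are those of Theorem 3, with $\kappa=(1+\bar b)/(1-\bar b)$ in (b).

For the lower bounds, let $I\subset(0,1)$ be a compact interval. Extend $q\in H^1_0(I;L^2_P)$ by zero to $(0,1)$, and then as an odd function. Since $a$ is even, $p_\xi(x)=\int_{-1}^xq_\xi/a$ belongs to $H^1_0(D)$. Thus $q$ is the flux associated with $r=-q'$. Define

$$F(x,t)=\mathbb E\Big[\frac{q_\xi(x)}{1+\xi t}\Big],\qquad\Delta=\max_{0\le x\le1}\Big|\int_x^1F(x',b(x'))\,dx'\Big|.$$

Then $|\mathbb Ep|\le\Delta$, and Lemma 1 gives

$$V(\alpha)\ge\frac{\big(\int_IF(x,0)z'(x)\,dx\big)^2}{\int_I\mathbb E|q'|^2+\alpha^{-1}\Delta^2}.\tag{10}$$

We denote by $\chi$ the hat function of height one on $I$.

*Part (a).* Let $k=N-1$, and write $F(x,t)=\Pi(x,t)/\prod_i(1+\xi_it)$. The functions $(1+\xi_it)^{-1}$ are linearly independent. So $q(x)\mapsto\Pi(x,\cdot)$ is an isomorphism onto the polynomials of degree at most $k$, and it suffices to choose $\Pi$.

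By roughness, $b$ vanishes identically on no interval, so we can fix $I$ on which $bz'$ has no zero. Apply Lemma 4 with

$$\beta=b,\qquad\ell=\alpha^{(1-s)^k/4},\qquad\Pi^0=\ell\chi(x)t^k/k!,\qquad L=O(1).$$

Here $\ell_0=\alpha^{1/4}$. The coefficients of the resulting $\Pi$ have bounded Lipschitz constants, and $|F(x,b(x))|\le C\ell_0$. Taylor's formula at $t=b(x)$ gives

$$F(x,0)=\Pi(x,0)=\ell\chi(x)(-b(x))^k/k!+O(\ell_{k-1}),\qquad\ell_{k-1}=o(\ell).\tag{11}$$

Next, divide $I$ into equal cells of length comparable to $\ell_0$. On each cell, subtract from $\Pi$ the multiple of the cell's hat function that makes the mean of $F(x,b(x))$ over the cell zero. These multiples are $O(\ell_0)$. Hence the Lipschitz bounds and (11) persist, and now $\Delta\le C\ell_0^2=C\sqrt\alpha$. The denominator in (10) is bounded and the numerator is at least $c\ell^2$. This proves (a).

*Part (b).* Put $\xi=\cos\vartheta$ and $t=-2\zeta/(1+\zeta^2)$, with $|\zeta|<1$. Then

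$$\frac{\sin\vartheta}{1+t\cos\vartheta}=(1+\zeta^2)\sum_{j\ge0}\zeta^j\sin((j+1)\vartheta).$$

Given $\Pi(x,\zeta)=\sum_jd_j(x)\zeta^j$, choose

$$q_\xi(x)=\frac2{\pi\varpi(\xi)}\sum_jd_j(x)\sin((j+1)\vartheta).$$

Orthogonality of the sines gives

$$F(x,t)=(1+\zeta^2)\,\Pi(x,\zeta),\qquad\mathbb E|q'|^2\le C\sum_j|d_j'|^2 .\tag{12}$$

The value of $\zeta$ corresponding to $t=b$ is $\beta=-b/(1+\sqrt{1-b^2})\in C^s$. Fix $x_*\in(0,1)$ with $z'(x_*)\ne0$ and $\zeta_0:=\beta(x_*)\neq0$. We can make $|\zeta_0|$ arbitrarily close to $\rho$. Set

$$k=\Big\lceil\frac{\log\log(1/\alpha)}{\log\frac1{1-s}}\Big\rceil,\qquad K=k+\lceil k^{2/3}\rceil,\qquad\ell=e^{-k^{2/3}},\qquad I=[x_*-\ell,x_*+\ell],$$

$$\Pi^0(x,\zeta)=\chi(x)\Big(\frac{\zeta-\zeta_0}{1-\zeta_0\zeta}\Big)^K .$$

The last factor has modulus one on the unit circle, so the squares of its Taylor coefficients sum to one. On $\beta(I)$ we have $|\zeta-\zeta_0|\le C\ell^s$. By Cauchy's estimate on discs of radius $\ell^s$, its derivatives of order at most $k$ are bounded there by $k!\,C^K\ell^{s(K-k)}$.

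Lemma 4 therefore applies with $L=k!\,C^K\ell^{s(K-k)-1}$, and $C^kL\le e^{-sk^{4/3}/2}$ for large $k$. By (12), the resulting flux satisfies

$$\int_I\mathbb E|q'|^2\le C\ell^{-1},\qquad F(x,0)=\chi(x)(-\zeta_0)^K+O\big(e^{-sk^{4/3}/2}\big),$$

$$\Delta\le2\ell_0\le2\exp\big(-(1-s)^{-k}\big)\le2\alpha .$$

Now (10) gives $V(\alpha)\ge c\,\ell^3|\zeta_0|^{2K}=|\zeta_0|^{2k(1+o(1))}$. Letting $|\zeta_0|\to\rho$ completes the proof. □

**Remark 2.** In the setting of Theorem 4(b), the least norm of a control with $J_0(u)\le tol^2$ is $\exp(tol^{-2/\gamma+o(1)})$. The upper bound follows from $\|u^*\|^2\le2V(\alpha)/\alpha$. The lower bound follows from $V(\alpha)\le2\,tol^2$ for $\alpha=2\,tol^2/\|u\|^2$.

### 5.2. No algebraic rate in any dimension

In higher dimensions we prove a weaker lower bound, which still excludes every power of $\alpha$.

**Theorem 5.** *Let $n\ge1$, $M=1$, $\Gamma=[-1,1]$ and $b\in C^s(\overline D)$, and let $P$ have a density bounded below. Let $z\in H^1_0(D)$ be $C^2$ near a point $x_0\in D$ at which $\nabla z=0$, the Laplacian of $z$ is nonzero, and $b\ne0$. Then, for small $\alpha$,*

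$$V(\alpha)\ge\exp\big(-C\sqrt{\log(1/\alpha)}\big).$$

*Proof.* Let $k=\lceil(s^{-1}\log(1/\alpha))^{1/2}\rceil$ and $\epsilon=e^{-k}$. Put $t_0=b(x_0)$, $\beta(y)=b(x_0+\epsilon y)-t_0$ and $\eta=\xi/(1+t_0\xi)$. Then

$$a(x_0+\epsilon y,\xi)=\frac{1+\eta\beta(y)}{1-t_0\eta}.$$

The Laplacian is an isomorphism from $W^{1,4}_0(B_1)$ to $W^{-1,4}(B_1)$ [6], and $|\beta|\le C\epsilon^s$. A Neumann series therefore gives a solution $w_\eta\in W^{1,4}_0(B_1)$ of $-\operatorname{div}((1+\eta\beta)\nabla w_\eta)=1$. It is holomorphic and uniformly bounded on the disc $\mathcal D=\{|\eta|<c\epsilon^{-s}\}$. For each fixed $\eta$, it tends to $w_0$ as $\epsilon\to0$.

Extend $w_\eta^2$ by zero. Testing the equation with $w_\eta\varphi$, $\varphi\in C_c^\infty(\mathbb R^n)$, shows that for real $\eta$

$$-\operatorname{div}\big((1+\eta\beta)\nabla(w_\eta^2)\big)=2w_\eta-2(1+\eta\beta)|\nabla w_\eta|^2\in L^2(\mathbb R^n).$$

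Let $d$ be the $L^2_P$-distance from $(1-t_0\eta)^{-1}$ to the polynomials $\Pi(\eta)$ of degree less than $k$. We have $d\ge c^k$. Indeed, $1-(1-t_0\eta)\Pi(\eta)$ equals one at $1/t_0$, and the value there of a polynomial of degree $k$ is at most $C^k$ times its $L^2$ norm on the range of $\eta$.

Choose a unit vector $h\in L^2_P$ orthogonal to these polynomials, with $\mathbb E[h/(1-t_0\eta)]=d$. By Taylor expansion, every uniformly bounded holomorphic function $f$ on $\mathcal D$, scalar or $L^2$-valued, satisfies

$$\|\mathbb E[hf(\eta)]\|\le(C\epsilon^s)^k.\tag{13}$$

Take $p_\xi(x)=h(\xi)\,w_\eta^2((x-x_0)/\epsilon)$. Then $\|R\|\le C\epsilon^{-2}$, and (13) gives $\|\mathbb Ep\|^2\le e^{-sk^2}\le\alpha$ for large $k$. Moreover,

$$\int_D\mathbb E[q]\cdot\nabla z=\epsilon^n\,\mathbb E\Big[\frac{h\,\Phi(\eta)}{1-t_0\eta}\Big],\qquad\Phi(\eta)=\int_{B_1}(1+\eta\beta)\nabla(w_\eta^2)\cdot\frac{\nabla z(x_0+\epsilon y)}{\epsilon}\,dy .$$

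The function $\Phi$ is holomorphic and uniformly bounded on $\mathcal D$. As $\epsilon\to0$, $\Phi(1/t_0)$ tends to $-\operatorname{tr}(\nabla^2z(x_0))\int w_0^2\neq0$. Apply (13) to $(\Phi(\eta)-\Phi(1/t_0))/(1-t_0\eta)$. This gives

$$\Big|\int_D\mathbb E[q]\cdot\nabla z\Big|\ge\epsilon^n\big(cd-(C\epsilon^s)^k\big)\ge e^{-Ck}.$$

Lemma 1 yields the claim. □

## 6. Monte Carlo and Stochastic Gradient methods

A sample $a_1,\dots,a_N$ of a continuous random field fits Assumption 1, with $b_i=a_i-1$ and $\Gamma$ the canonical basis of $\mathbb R^N$. Theorem 1 then shows that a fixed MC sample can be fitted arbitrarily well even when the true problem has a positive residual error.

**Corollary 1.** *Let $a=X(2+\tanh W)$, where $W$ is a fractional Brownian field of index $s\in(0,1)$ and $X$ is independent of $W$ and uniform on $[1,2]$. Let $z\in L^2(D)$. Then $\inf J_0\ge\frac12(1-2\log^22)\|z\|^2$. Almost surely, however, for every $N$ the optimal value of the MC problem with $N$ independent samples tends to zero as $\alpha\to0$.*

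*Proof.* The state has the form $Y/X$, with $Y$ independent of $X$. Minimizing over $Y$ gives

$$\mathbb E\|Y/X-z\|^2\ge\Big(1-\frac{\mathbb E[X^{-1}]^2}{\mathbb E[X^{-2}]}\Big)\|z\|^2=(1-2\log^22)\|z\|^2 .$$

For the sample, condition on $X_1,\dots,X_N$, and apply Proposition 2(b) and Theorem 1(a). □

We now return to Assumption 1 and consider the Stochastic Gradient iteration of [10] with $\alpha=0$ and a constant step $0<\tau\le(2\max_\xi\|S_\xi\|^2)^{-1}$:

$$u_0=0,\qquad u_{j+1}=u_j-\tau S_{\xi_j}(S_{\xi_j}u_j-z),\qquad\bar u_j=\frac1j\sum_{i<j}u_i .$$

Here the $\xi_j$ are independent with law $P$.

**Corollary 2.** *We have*

$$V(j^{-2})-C/j\le\mathbb EJ_0(\bar u_j)\le2V\big(1/(\tau j)\big).$$

*Hence $\mathbb EJ_0(\bar u_j)\to0$ under the assumption of Theorem 1(a), and $\mathbb EJ_0(\bar u_j)=(\log j)^{-\gamma+o(1)}$ under those of Theorem 4(b).*

*Proof.* We use the standard argument for smooth nonnegative losses [15]. The loss $f_i(u)=\frac12\|S_{\xi_i}u-z\|^2$ is convex and satisfies $\tau\|\nabla f_i\|^2\le f_i$. So, for every $v$,

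$$\|u_{i+1}-v\|^2\le\|u_i-v\|^2-\tau f_i(u_i)+2\tau f_i(v).$$

Summing and taking expectations gives $\mathbb EJ_0(\bar u_j)\le2J_0(v)+\|v\|^2/(\tau j)$, which is the upper bound. The choice $v=0$ gives $\|\bar u_j\|^2\le\tau j\|z\|^2$. The lower bound then follows from (1) with $\alpha=j^{-2}$. □

## 7. Conclusions

For affine coefficients with finitely many parameters, the residual error of the mean-based OCP depends on the spatial regularity of the modes. A ball on which they are $H^1$ and the coefficient is random produces a positive error for suitable targets. Rough modes allow a deterministic control to approximate every continuous family of states.

The energy required is large. In the one-dimensional setting of Theorem 4, each additional scenario multiplies the algebraic exponent by $1-s$, and a continuum of scenarios leaves a power of the logarithm. For $n\ge2$, Theorems 3 and 5 leave a gap, and we do not know the exact rate. An analogue of the criterion of Theorem 2 for $n\ge2$ also remains open.

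## Appendix A. Examples of rough modes

**Proposition 2.** *Let $0<s<1$.*

*(a) For distinct $\mu_1,\dots,\mu_M\in[1,2)$ and $\varsigma>0$, the function $b$ with components*

$$b_i(x)=\varsigma\sum_{k\ge0}\sum_{l=1}^n2^{-sk}\cos(\mu_i2^kx_l)$$

*is uniformly $s$-rough. It is even, and Assumption 1 holds for small $\varsigma$.*

*(b) Let $W_1,\dots,W_M$ be independent fractional Brownian fields of index $s$ on $\mathbb R^n$, and let $\Phi_i\in C^1(\mathbb R)$ have nowhere vanishing derivatives. Almost surely, $b=(\Phi_i(W_i))_i$ is rough at almost every point.*

*Proof.* (a) The series defines an element of $C^s(\mathbb R^n)$. The frequencies $\pm\mu_i2^ke_l$, $k\in\mathbb Z$, are distinct and accumulate only at zero. Let $\chi$ be a Schwartz function of integral one whose Fourier transform is supported close to zero, and put $\phi_{il}=\chi(y)e^{\mathrm i\mu_iy_l}$. For $\epsilon=2^{-m}$, exactly one frequency contributes to $\mathcal I_\epsilon$, taken over $\mathbb R^n$. This gives

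$$|\mathcal I_\epsilon(x,G,\phi_{il})|=\tfrac12\varsigma\mu_i\epsilon^s|G_{il}|.$$

Since $|b(x+\epsilon y)-b(x)|\le C\epsilon^s|y|^s$, cutting $\phi_{il}$ off at a large dyadic radius changes $\mathcal I_\epsilon$ by an arbitrarily small multiple of $\epsilon^s|G|$. Rescaling to $B_1$ and taking real and imaginary parts gives (2).

(b) Fix $x$. The fields $W^{(m)}=2^{ms}(W(x+2^{-m}\cdot)-W(x))$ form a stationary Gaussian sequence in $C(\overline{B_1};\mathbb R^M)$. Its covariances at lag $m$ are $O(2^{-ms}+2^{-m(1-s)})$, so it is ergodic. Almost surely, every point of the support of the law of $W^{(0)}$ is therefore a limit point of the sequence.

Let $G\ne0$ and $\phi\neq0$, and put $G'=\operatorname{diag}(\Phi_i'(W_i(x)))\,G\ne0$. For any fixed nonzero matrix $G'$, the variable $\int W^{(0)}\cdot G'\nabla\phi$ has variance

$$c\int|G'\omega|^2|\hat\phi(\omega)|^2|\omega|^{-n-2s}\,d\omega>0 .$$

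Hence the support contains some $\beta$ with $\int\beta\cdot G'\nabla\phi\neq0$. Along a subsequence converging to $\beta$, both $\lambda_\epsilon(x)$ and $|\mathcal I_\epsilon(x,G,\phi)|$ are comparable to $\epsilon^s$. Thus $b$ is almost surely rough at $x$, and Fubini's theorem concludes the proof. □
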